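# KOLMOGOROV'S FOUR-FIFTHS LAW ALONG A RANDOM PATH. APPLICATION TO THE MEASUREMENT OF TURBULENT DISSIPATION WITH ONE SENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a four-fifths law for the time series of a single velocity sensor. The sensor is carried along a line, with random starting point and velocity, and vibrates isotropically around it with a small amplitude $\ell$. The flow is any bounded local solution of the 3D incompressible Euler or Navier–Stokes equations, with pressure and force in $L^4$, whose fourth-order structure function is $O(r^\zeta)$ with $1<\zeta\le2$. A cubic variation of the record gives the energy dissipation integrated along the line against a smooth window. The mean square error is $O(\ell^{\zeta-1}+\nu^2\ell^{\zeta-4})$ for viscosities $\nu\le\ell$. We assume no Taylor hypothesis, no closure, and no isotropy, homogeneity or ergodicity of the flow. Gaussian measurement noise of known variance is also treated. For Euler flows, $n$ exact readings give a mean square error $O(n^{1-\zeta})$. When $\zeta<4/3$, no adaptive array of sensors has a better worst-case rate over random weak solutions, and a sensor which does not vibrate cannot in general determine their dissipation.

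**Résumé.** Nous démontrons une loi des quatre cinquièmes pour le signal d'un seul capteur, vibrant de façon isotrope autour d'une droite aléatoire. Elle vaut pour toute solution bornée des équations d'Euler ou de Navier–Stokes incompressibles, à pression et force dans $L^4$, dont la fonction de structure d'ordre quatre a un exposant $\zeta>1$. Elle fournit un estimateur de la dissipation le long de la droite. Sans bruit et pour $\zeta<4/3$, sa vitesse de convergence est minimax sur les solutions faibles aléatoires d'Euler.

**Mathematics Subject Classification.** 76F02; 35Q30; 35Q31; 60G60; 62M40.

*Keywords and phrases:* acquisition process, four-fifths law, energy dissipation, Taylor hypothesis, turbulence.

## INTRODUCTION

A turbulent flow is often known only through one anemometer, fixed on a mast or carried by an aircraft. One of the main quantities sought from such a record is the energy dissipation rate $\varepsilon$. The standard methods convert time lags into distances by Taylor's frozen turbulence hypothesis [18], assume that one direction represents all the others, and replace ensemble means by time means (see [17]). These assumptions are hard to justify in the atmosphere.

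Baehr [1] formalized the observation of a random field along a random path as an *Acquisition Process*, and proposed to estimate $\varepsilon$ along the path from noisy data without an ergodic hypothesis. His estimate comes from a particle filter built on Lagrangian stochastic models [16]. His theorems control the particle approximation, and they do not compare the output with the dissipation of the fluid. We ask whether the equations of motion alone allow this dissipation to be read from one Acquisition Process.

The natural tool is Kolmogorov's law $\langle(\delta_r u_\parallel)^3\rangle=-\frac45\varepsilon r$ [12]. It has been proved with global averages by Nie and Tanveer [14], and for stationary stochastic solutions under a weak dissipation hypothesis in [2]. Local versions for individual weak solutions are due to Duchon and Robert [4], Eyink [5] and Novack [15]. All these results use simultaneous velocities at pairs of points, averaged over all directions and over a volume. A sensor gives one value at each time, on a curve. We know of no earlier theorem which recovers the dissipation from such data.

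We show that a small isotropic vibration of the sensor is enough. Section 1 defines this acquisition and the flows. They are bounded, their pressure and force are in $L^4$, and their fourth-order structure function has an exponent $\zeta>1$. In section 2 we show that the dissipation of such a flow can be integrated along almost every straight flight, uniformly in the viscosity. Section 3 contains the main result, Theorem 3.4: a cubic variation of a single record approximates this integral, in mean square over the flight and the vibration.

Section 4 applies the law to measurements. We first treat finitely many noisy readings. We then prove that, for Euler flows with $\zeta<4/3$ and exact readings, our rate is the best possible worst-case rate among all sampling strategies. At $\zeta=1$ no uniformly consistent method exists. We end with two flows which have different dissipations and which a rigid sensor cannot tell apart. These negative results concern random weak Euler solutions, and we do not require their dissipation to be nonnegative.

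Several tools are borrowed. Our two-time identity extends that of [4] by Kruzhkov's doubling of variables [13]; for exact increment equations of smooth flows, see Hill [9]. The negative regularity of the dissipation is studied by De Rosa, Drivas, Inversi and Isett [3], and Lemma 2.2 is a simple variant of their estimates. Lemma 2.3 is a dual form of velocity averaging [8]. The counterexamples rest on the constructions of Isett [10], Isett and Oh [11], and Giri and Radu [7].

## 1. FLOWS AND VIBRATING ACQUISITION

Let $Q$ be a bounded open subset of $\mathbb R\times\mathbb R^3$, with points $z=(t,x)$. For $w\in\mathbb R^4$ we write $\delta_wg(z)=g(z+w)-g(z)$. Repeated indices are summed.

**Definition 1.1** (Flow of exponent $\zeta$). *Let $1\le\zeta\le2$ and $M>0$. The class $\mathcal C(\zeta,M)$ consists of the jointly measurable random fields $(u,p,f)$ which, for some deterministic $\nu\ge0$, almost surely solve*

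$$\partial_tu+\operatorname{div}(u\otimes u)+\nabla p=\nu\Delta u+f,\qquad \operatorname{div}u=0\tag{1}$$

*in $\mathcal D'(Q)$, and which satisfy, for all $h\in\mathbb R^3$,*

$$|u|\le M,\qquad \mathbb E\int_Q\big(|p|^4+|f|^4\big)\le M,\qquad \mathbb E\int|u(t,x+h)-u(t,x)|^4\,dt\,dx\le M|h|^\zeta.\tag{2}$$

*The last integral is over the set where both points lie in $Q$.*

There is no boundary condition, and the flow may be deterministic.

**Definition 1.2** (Dissipation). *The dissipation of the flow is the distribution*

$$\varepsilon=-\partial_t\frac{|u|^2}2-\operatorname{div}\Big(\Big(\frac{|u|^2}2+p\Big)u\Big)+\nu\Delta\frac{|u|^2}2+f\cdot u .$$

For $\nu=0$ this is the Duchon–Robert distribution. For $\nu>0$ it equals $\nu|\nabla u|^2$ (see Lemma 2.1). Combining the definition with (1) gives, for all constants $b\in\mathbb R^3$ and $c\in\mathbb R$,

$$(\partial_t-\nu\Delta)|u-b|^2+\operatorname{div}\big(u|u-b|^2+2(p-c)(u-b)\big)=2f\cdot(u-b)-2\varepsilon.\tag{3}$$

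**Example 1.** For the atmosphere in the Boussinesq approximation, $f$ contains the buoyancy and Coriolis forces. Kolmogorov's theory predicts $\zeta=4/3$, and measured values are close to $1.3$ [6].

**Example 2.** A periodic weak Euler solution bounded in $C^\alpha_x$, with $1/4<\alpha\le1/2$, has exponent $4\alpha$. For $\alpha<1/3$ its dissipation need not vanish [10].

We now describe the path of the sensor.

**Definition 1.3** (Vibration). *A vibration is a continuous stationary process $(\xi_t)_{t\in\mathbb R}$ in $\mathbb R^3$ such that:*

- *$\xi_0$ has a radial density $\rho\in C_c^\infty(\mathbb R^3)$;*
- *$(\xi_s)_{s\le0}$ and $(\xi_s)_{s\ge1}$ are independent.*

*We put $\mu=\mathbb E|\xi_1-\xi_0|^4$.*

**Example 3.** Let $G$ be an $\mathbb R^3$-valued white noise in time, convolved with a nonzero function of $C_c^\infty(0,1)$. Then $\xi=G/\sqrt{1+|G|^2}$ is a vibration with smooth paths.

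Fix two closed balls $B,B'\subset\mathbb R^3$ with positive radii, as small as we like. We assume that all the flights $\{(t,x+vt):0\le t\le1\}$, for $(x,v)\in B\times B'$, lie in $Q$. Fix also $a>0$ and a nonzero window $\chi\in C_c^\infty(0,1)$.

**Definition 1.4** (Vibrating acquisition). *Let $(X,V)$ be uniform on $B\times B'$ and let $\xi$ be a vibration. The flow, $(X,V)$ and $\xi$ are independent. For $\ell>0$ and $\tau=a\ell$, the Acquisition Path and the Acquisition Process are*

$$Z_t=X+Vt+\ell\,\xi_{t/\tau},\qquad A_t=u(t,Z_t).$$

*We write $H_t=\xi_{t/\tau+1}-\xi_{t/\tau}$.*

The sensor stays within $O(\ell)$ of its carrier. In Example 3 its relative speed is $|\dot\xi|/a$. The law of this speed does not depend on $\ell$, and the speed is small when $a$ is large.

**Remark.** Curved flights reduce to straight ones. If $\gamma$ is a $C^2$ flight plan, then $u(t,x+\gamma(t))-\dot\gamma(t)$ solves (1) with the additional force $-\ddot\gamma$, and its dissipation is $\varepsilon(t,x+\gamma(t))$.

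## 2. DISSIPATION ALONG A FLIGHT

In sections 2 and 3 the flow belongs to $\mathcal C(\zeta,M)$ with $1<\zeta\le2$, and we put $\sigma=\zeta/4\in(\frac14,\frac12]$. Constants may depend on $\zeta,M,Q,B,B',a,\rho,\chi$ and on fixed test functions. They never depend on the flow, on $\nu$ or on the scales $r,\ell$.

We write $g=O_q(\lambda)$ if, for each compact $Q_0\subset Q$, we have $\|g\|_{L^q(\Omega\times Q_0)}\le C\lambda$ once $\nu,r,\ell$ are small enough. Here $\Omega$ is the probability space, and both $C$ and the smallness condition may depend on $Q_0$.

### 2.1. Space-time increments

Hypothesis (2) concerns spatial increments of the velocity. The equation controls the other increments.

**Lemma 2.1.** *On any open set $Q'\Subset Q$ one can modify $(p,f)$, without changing (1) or $\varepsilon$, so that $f=O_4(1)$ and*

$$\delta_wu=O_4(r^\sigma),\qquad\delta_wp=O_4(r^\sigma)\qquad\text{whenever }\max(|w|,\nu)\le r.\tag{4}$$

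*If $\nu>0$, then $\nabla u=O_4(\nu^{\sigma-1})$ and $\varepsilon=\nu|\nabla u|^2$.*

*Proof.* Take $\phi\in C_c^\infty(Q)$ equal to $1$ near $\overline{Q'}$, and let $p_1=(-\Delta)^{-1}\partial_i\partial_j(\phi u_iu_j)$ on $\mathbb R^3$. Near $\overline{Q'}$ we have $\Delta(p-p_1)=\operatorname{div}f$, so interior elliptic estimates bound $f_1=f-\nabla(p-p_1)$ in $L^4$ there. Replacing $(p,f)$ by $(p_1,f_1)$ preserves (1). It also preserves $\varepsilon$, because $\operatorname{div}u=0$.

By the Calderón–Zygmund inequality, any increment of $p_1$ is bounded in $L^4$ by a constant times the same increment of $\phi\,u\otimes u$. Thus (4) holds for spatial increments.

Let $g_r$ denote a spatial mollification of $g$ at scale $r\ge\nu$. Then $u-u_r=O_4(r^\sigma)$ and

$$\partial_tu_r=-\operatorname{div}(u\otimes u)_r-\nabla p_r+\nu\Delta u_r+f_r=O_4(r^{\sigma-1}+\nu r^{\sigma-2}+1)=O_4(r^{\sigma-1}).$$

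This proves (4) for $u$. Since $Q'$ is arbitrary, the bound for $u$ also holds near $\operatorname{supp}\phi$, which gives (4) for $p_1$.

If $\nu>0$, the field $v=u-u_\nu$ solves $(\partial_t-\nu\Delta)v=\operatorname{div}G+g$, where $v$ and $G$ are $O_4(\nu^\sigma)$ and $g=O_4(1)$. In the variables $(t/\nu,x/\nu)$ this is the heat equation with unit diffusivity and source $\operatorname{div}G+\nu g$. We apply the interior $L^4$ gradient estimate on unit balls and sum over a covering with bounded overlap. This gives $\nu\nabla v=O_4(\nu^\sigma)$. As $\nabla u_\nu=O_4(\nu^{\sigma-1})$, the gradient bound follows.

Finally we mollify (1) in space and time and multiply by the mollified velocity. Since $\nabla u\in L^4_{\rm loc}$, we may pass to the limit, and we obtain $\varepsilon=\nu|\nabla u|^2$. ∎

We apply the lemma to a neighbourhood of the flights, which we call $Q$ again.

### 2.2. Line integrals of the dissipation

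Fix $\theta\in C_c^\infty(Q)$ equal to $1$ near the flights, and a small $r_0>0$. Let $\Theta_r=r^{-4}\Theta(\cdot/r)$ be a smooth space-time mollifier supported in the ball of radius $r$. For a random distribution $g$ we put

$$N_r(g)=\|\Theta_r*(\theta g)\|_{L^2(\Omega\times\mathbb R^4)},\qquad 0<r\le r_0.$$

Since $\int_0^{r_0}|\hat\Theta(r\eta)|^2dr\ge c/(1+|\eta|)$, Plancherel's theorem gives

$$\mathbb E\|\theta g\|^2_{H^{-1/2}(\mathbb R^4)}\le C\int_0^{r_0}N_r(g)^2\,dr.\tag{5}$$

We have $\Theta_r*(\theta g)(z)=\langle g,\phi_z\rangle$ with $\phi_z=\theta\,\Theta_r(z-\cdot)$. Moving derivatives and translations onto $\phi_z$ and using Young's inequality, we see that $g=O_2(\lambda)$ implies

$$N_r(\partial^\beta g)\le Cr^{-|\beta|}\lambda,\qquad N_r(\delta_wg)\le C|w|r^{-1}\lambda\quad(|w|\le r).\tag{6}$$

**Lemma 2.2.** *Let $\nu\le r_0$ and $r\le r_0$. Then $N_r(\varepsilon)\le Cr^{2\sigma-1}$. If $\max(|w|,\nu)\le r$, then also $N_r(\delta_w\varepsilon)\le C|w|r^{2\sigma-2}$.*

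*Proof.* Suppose $r\ge\nu$. Let $\phi$ be supported within distance $2r$ of $z$, with $|\nabla_{t,x}^j\phi|\le Cr^{-4-j}$ for $j\le2$. We test (3) against $\phi$, with $b=u(z)$ and $c=p(z)$:

$$|\langle\varepsilon,\phi\rangle|\le\frac C{r^4}\int_{|w'|\le2r}\Big(\frac{|\delta_{w'}u(z)|+|\delta_{w'}p(z)|}r+|f(z+w')|\Big)|\delta_{w'}u(z)|\,dw'.$$

By (4), the right side is $O_2(r^{2\sigma-1})$ as a function of $z$. The choices $\phi=\phi_z$ and $\phi=\frac r{|w|}\big(\phi_z(\cdot-w)-\phi_z\big)$ give the two bounds.

If $r<\nu$, Lemma 2.1 gives $\varepsilon=O_2(\nu^{2\sigma-1})$, and $\nu^{2\sigma-1}\le r^{2\sigma-1}$. ∎

The function $r^{4\sigma-2}$ is integrable at $0$ precisely when $\zeta>1$. Hence (5) gives $\mathbb E\|\theta\varepsilon\|_{H^{-1/2}}^2\le C$. Integration along lines gains exactly this half derivative. Define

$$\mathcal Xg(x,v)=\int\chi(t)\,g(t,x+vt)\,dt .$$

**Lemma 2.3.** *The operator $\mathcal X$ extends continuously to $H^{-1/2}(\mathbb R^4)$, and*

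$$\|\mathcal Xg\|_{L^2(\mathbb R^3\times B')}\le C\|\chi\|_{C^2}\|g\|_{H^{-1/2}},$$

*where $C$ depends only on $B'$ and on a bound for the length of the support of $\chi$.*

*Proof.* The Fourier transform of $\mathcal Xg$ in $x$ is $\frac1{2\pi}\int\hat g(\omega,k)\hat\chi(-\omega-k\cdot v)\,d\omega$. By Cauchy–Schwarz, its squared modulus is at most

$$C\|\chi\|_{C^2}^2\int|\hat g(\omega,k)|^2(1+|\omega+k\cdot v|)^{-2}d\omega .$$

Integrating first in the direction of $k$, we find $\int_{B'}(1+|\omega+k\cdot v|)^{-2}dv\le C/(1+|k|)$. If $|\omega|\ge2|k|\max_{B'}|v|$, this integral is also at most $C/(1+|\omega|)$. It is therefore always at most $C/(1+|\omega|+|k|)$, and Plancherel's theorem concludes. ∎

**Definition 2.4** (Dissipation along the flight). *We put $I=\mathcal X(\theta\varepsilon)(X,V)$.*

Thus $I$ is the $L^2$ limit of the line integrals of $\Theta_r*\varepsilon$, and it does not depend on $\theta$. For $\nu>0$ it is the ordinary integral

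$$I=\int\chi(t)\,\nu|\nabla u|^2(t,X+Vt)\,dt .$$

## 3. FOUR-FIFTHS LAW FOR THE ACQUISITION PROCESS

### 3.1. Cubic increments between two different times

A sensor provides only increments with a time lag. In this subsection $\nu\le\ell$, $\tau=a\ell$, and

$$d_h(t,x)=u(t+\tau,x+\ell h)-u(t,x).$$

For $\varphi,\psi\in C_c^\infty(\mathbb R^3)$, not necessarily radial, we define

$$P_\varphi=\frac1{4\ell}\int\nabla\varphi(h)\cdot d_h\,|d_h|^2\,dh,\qquad K_\psi=\frac1\ell\int\nabla^3\psi(h)[d_h]\,dh,$$

where $\nabla^3\psi[d]=\partial_{ijk}\psi\,d_id_jd_k$. We fix $L\ge1$ so that all the translations produced by our compactly supported kernels have length at most $L\ell$. We assume $L\ell\le r_0$.

The first lemma takes the place of Taylor's hypothesis.

**Lemma 3.1.** *For $L\ell\le r\le r_0$,*

$$N_r\Big(P_\varphi-\varepsilon\int\varphi\Big)\le C\big(\ell^{2\sigma}r^{-1}+\ell^\sigma+\nu\ell^{2\sigma-2}\big).$$

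*Proof.* Take two independent points $z$ and $z'$. We write (3) in the variable $z$ with $(b,c)=(u,p)(z')$, then in the variable $z'$ with $(b,c)=(u,p)(z)$. Both are identities of distributions in $(z,z')$, and we add them. We then put $z'=z+(s,h)$ and write $\delta=\delta_{(s,h)}$. The result is

$$\begin{aligned}\partial_t|\delta u|^2&+\operatorname{div}_x\big(u|\delta u|^2+2\,\delta p\,\delta u\big)+\operatorname{div}_h\big(\delta u\,|\delta u|^2\big)\\&=-4\varepsilon-2\,\delta\varepsilon+2\,\delta f\cdot\delta u+\nu\big(\Delta_x-2\nabla_x\cdot\nabla_h+2\Delta_h\big)|\delta u|^2 .\end{aligned}\tag{7}$$

The derivatives in $s$ have cancelled. Each term, once tested in $(t,x,h)$, is continuous in $s$. Hence (7) holds for every fixed lag, and in particular for $s=\tau$.

We integrate (7) against $\frac14\ell^{-3}\varphi(h/\ell)\,dh$. The third term on the left gives $-P_\varphi$, and the first term on the right gives $-\varepsilon\int\varphi$. We estimate the other terms in $N_r$ with (4) and (6).

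- The first two terms on the left are first derivatives of $O_2(\ell^{2\sigma})$ fields. They contribute $C\ell^{2\sigma}/r$.
- By Lemma 2.2, $\delta\varepsilon$ contributes $C\ell r^{2\sigma-2}\le C\ell^{2\sigma}/r$.
- The force contributes $C\ell^\sigma$.
- The viscous terms contribute $C\nu\ell^{2\sigma}(r^{-2}+r^{-1}\ell^{-1}+\ell^{-2})\le C\nu\ell^{2\sigma-2}$. ∎

The second lemma is kinematic. It is a local, two-time form of the classical relation between the third-order structure functions of an incompressible field (compare [5, 15]).

**Lemma 3.2.** *We have $K_\psi=\operatorname{div}_xF$ with $F=O_2(\ell^{2\sigma})$. Consequently $N_r(K_\psi)\le C\ell^{2\sigma}/r$.*

*Proof.* Put $v(t,x)=u(t+\tau,x)$ and $[g]_{jk}(x)=\int\partial_{jk}\psi(h)\,g(x+\ell h)\,dh$. Integration by parts and $\operatorname{div}v=0$ give

$$\frac1\ell\int\partial_{ijk}\psi(h)\,g(x+\ell h)\,dh=-\partial_i[g]_{jk},\qquad[1]_{jk}=0,\qquad[v_k]_{jk}=0.\tag{8}$$

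Expanding the cube and using $\operatorname{div}u=0$, we obtain

$$K_\psi=\partial_i\big(3u_i[v_jv_k]_{jk}-[v_iv_jv_k]_{jk}\big).$$

Let $\bar v$ be the spatial mollification of $v$ at scale $\ell$. We expand both brackets in powers of $v(x+\ell h)-\bar v(x)$, which is bounded and $O_4(\ell^\sigma)$. By (8), the constant terms and all the linear terms but one vanish. With $g_{jk}=\bar v_j\bar v_k$ we get

$$[v_jv_k]_{jk}=O_2(\ell^{2\sigma}),\qquad[v_iv_jv_k]_{jk}=g_{jk}[v_i]_{jk}+O_2(\ell^{2\sigma}).$$

For the remaining term, put $b_{ik}=\ell\int\partial_k\psi(h)\,v_i(x+\ell h)\,dh$. Then $[v_i]_{jk}=-\partial_jb_{ik}$ and $\partial_ib_{ik}=0$. Therefore

$$-\partial_i\big(g_{jk}[v_i]_{jk}\big)=\partial_ig_{jk}\,\partial_jb_{ik}=\partial_j\big(b_{ik}\partial_ig_{jk}\big)-\partial_i\big(b_{ik}\partial_jg_{jk}\big).$$

Since $\int\partial_k\psi=0$, we have $b=O_4(\ell^{1+\sigma})$. Also $\nabla g=O_4(\ell^{\sigma-1})$. Both fluxes are thus $O_2(\ell^{2\sigma})$. ∎

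Let $(y,h)\mapsto\Lambda(y,h)$ be a smooth compactly supported map from $\mathbb R^3\times\mathbb R^3$ to the cubic forms on $\mathbb R^3$. We call it *admissible* if there are $\varphi,\psi\in C_c^\infty(\mathbb R^3)$ such that

$$\int\Lambda(y,h)[d]\,dy=\tfrac14\nabla\varphi(h)\cdot d\,|d|^2+\nabla^3\psi(h)[d]\qquad\text{for all }h,d.$$

We call $\int\varphi$ its *mass*, and we put

$$S_\Lambda(t,x)=\frac1\ell\iint\Lambda(y,h)\big[d_h(t,x+\ell y)\big]\,dy\,dh .$$

**Proposition 3.3.** *If $\Lambda$ is admissible with mass $c_\Lambda$, then*

$$\mathbb E\|\theta(S_\Lambda-c_\Lambda\varepsilon)\|^2_{H^{-1/2}}\le C\big(\ell^{\zeta-1}+\nu^2\ell^{\zeta-4}\big).$$

*The constant is uniform when $\Lambda,\varphi,\psi$ range over bounded subsets of $C_c^\infty$.*

*Proof.* As $u$ is bounded, (4) gives $\ell^{-1}\Lambda(y,h)[d_h]=O_2(\ell^{2\sigma-1})$, uniformly in $(y,h)$. With Lemma 2.2, this shows that

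$$N_r(S_\Lambda-c_\Lambda\varepsilon)\le Cr^{2\sigma-1}\qquad(r\le L\ell).$$

Now let $r\ge L\ell$. By (6), deleting the translation $\ell y$ in $S_\Lambda$ costs at most $C\ell^{2\sigma}/r$ in $N_r$. What remains is $P_\varphi+K_\psi$. Lemmas 3.1 and 3.2 then give

$$N_r(S_\Lambda-c_\Lambda\varepsilon)\le C\big(\ell^{2\sigma}r^{-1}+\ell^\sigma+\nu\ell^{2\sigma-2}\big)\qquad(L\ell\le r\le r_0).$$

Inserting both bounds in (5), we obtain $C(\ell^{4\sigma-1}+\ell^{2\sigma}+\nu^2\ell^{4\sigma-4})$. Finally $\ell^{2\sigma}\le\ell^{4\sigma-1}$. ∎

### 3.2. The law along one path

We define the cubic variation of the Acquisition Process by

$$I_\ell=\int\chi(t)R_t\,dt,\qquad R_t=-\frac5{4\mu\ell}\big(H_t\cdot(A_{t+\tau}-A_t)\big)^3 .$$

It uses only the known vibration and the component of the velocity increment along $H_t$. It contains no empirical constant.

**Theorem 3.4.** *Let $1<\zeta\le2$ and $M>0$. There are $C,\ell_0>0$ such that, for every flow of $\mathcal C(\zeta,M)$ and every $\ell>0$ with $\nu\le\ell\le\ell_0$,*

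$$\mathbb E|I_\ell-I|^2\le C\big(\ell^{\zeta-1}+\nu^2\ell^{\zeta-4}\big).\tag{9}$$

*In particular, if $\nu=0$, then almost surely, along $\ell=2^{-k}$,*

$$\frac1{\mu\ell}\int\chi(t)\big(H_t\cdot(A_{t+\tau}-A_t)\big)^3dt\ \longrightarrow\ -\frac45\int\chi(t)\,\varepsilon(t,X+Vt)\,dt,$$

*where the last integral is the one of Definition 2.4.*

*Proof.* Let $\mathcal G$ be the $\sigma$-algebra generated by the flow and by $(X,V)$.

*Step 1: fluctuations due to the vibration.* The law of $(\xi_{t/\tau},\xi_{t/\tau+1})$ does not depend on $t$. The point $X$ has a bounded density and is independent of the other variables. Hence (4) gives

$$\mathbb E\int_0^1R_t^2\,dt\le\frac C{\ell^2}\,\mathbb E\int_0^1|A_{t+\tau}-A_t|^4dt\le C\ell^{\zeta-2}.\tag{10}$$

Given $\mathcal G$, the variables $R_t$ and $R_{t'}$ are independent when $|t-t'|\ge2\tau$. Therefore

$$\mathbb E\big|I_\ell-\mathbb E(I_\ell\,|\,\mathcal G)\big|^2\le4\tau\,\mathbb E\int\chi^2R_t^2\,dt\le C\ell^{\zeta-1}.\tag{11}$$

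This step is also valid for each fixed value of $V$.

*Step 2: the conditional mean.* We have $Z_{t+\tau}-Z_t=\ell(aV+H_t)$. It follows that $\mathbb E(R_t\,|\,\mathcal G)=S_{\Lambda_V}(t,X+Vt)$, where

$$\Lambda_v(y,h)[d]=-\frac5{4\mu}\,\rho(y)\,\rho(y+h-av)\,\big((h-av)\cdot d\big)^3 .$$

We claim that $\Lambda_v$ is admissible with mass $1$. By translation in $h$ it suffices to take $v=0$.

Let $m_0$ be the density of $\xi_1-\xi_0$, which is smooth, radial and compactly supported. Define radial functions by $m_{j+1}(h)=-\int_{|h|}^\infty s\,m_j(s)\,ds$. They satisfy $\nabla m_{j+1}=h\,m_j$, so they belong to $C_c^\infty(\mathbb R^3)$. Differentiating $m_3$ three times gives

$$m_0(h)(h\cdot d)^3=\nabla^3m_3(h)[d]-3\,\nabla m_2(h)\cdot d\,|d|^2 .$$

Two integrations by parts give

$$\int m_2=-\frac13\int|h|^2m_1=\frac1{15}\int|h|^4m_0=\frac\mu{15}.$$

The claim follows with $\varphi=15m_2/\mu$ and $\psi=-5m_3/(4\mu)$. Differentiating in $v$ shows that $\partial_v^\beta\Lambda_v$ is admissible with mass $0$ for each $\beta\neq0$.

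*Step 3: integration along the flight.* Put $g_v=\theta(S_{\Lambda_v}-\varepsilon)$, so that $\mathbb E(I_\ell\,|\,\mathcal G)-I=\mathcal Xg_V(X,V)$. By Step 2 and Proposition 3.3,

$$\mathbb E\|\partial_v^\beta g_v\|^2_{H^{-1/2}}\le C\big(\ell^{\zeta-1}+\nu^2\ell^{\zeta-4}\big),\qquad v\in B',\ |\beta|\le2 .$$

Lemma 2.3 does not apply directly, because the integrand depends on the direction of the line. We separate the two roles of $v$ with the embedding $H^2(B')\subset C^0(B')$:

$$|\mathcal Xg_v(x,v)|^2\le C\sum_{|\beta|\le2}\int_{B'}\big|\mathcal X(\partial_{v'}^\beta g_{v'})(x,v)\big|^2dv'.$$

We integrate in $(x,v)$, apply Lemma 2.3 for each $v'$, and take expectations. This bounds $\mathbb E|\mathbb E(I_\ell\,|\,\mathcal G)-I|^2$ by the right side of (9). Together with (11), it proves (9).

For $\nu=0$ the bounds are summable along $\ell=2^{-k}$, which gives the almost sure limit. ∎

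**Remark.** For a deterministic flow, the expectation in (9) bears only on the path of the sensor. For $\zeta=4/3$ the root mean square error is $O\big(\ell^{1/6}+(\nu^{3/4}/\ell)^{4/3}\big)$. It is small throughout the inertial range $\nu^{3/4}\ll\ell\ll1$, so the sensor need not resolve the viscous scales. The proof also shows that the constant in (9) is at most proportional to $\|\chi\|_{C^2}^2$. The window may therefore shrink as the error decreases.

## 4. APPLICATION TO DISSIPATION MEASUREMENTS

### 4.1. Finitely many noisy readings

Let $T_1,\dots,T_n$ be uniform on $(0,1)$, and let $G_j,G_j'$ be standard Gaussian vectors. All these variables are independent of each other and of the previous ones. With a known noise level $\kappa\ge0$, we observe

$$Y_j=A_{T_j}+\kappa G_j,\qquad Y_j'=A_{T_j+\tau}+\kappa G_j'.$$

Put $y_j=H_{T_j}\cdot(Y_j'-Y_j)$ and

$$\hat I_{\ell,n}=-\frac5{4\mu\ell n}\sum_{j=1}^n\chi(T_j)\big(y_j^3-6\kappa^2|H_{T_j}|^2y_j\big).$$

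**Theorem 4.1.** *Under the hypotheses of Theorem 3.4, for all $n\ge1$ and $\kappa\ge0$,*

$$\mathbb E|\hat I_{\ell,n}-I|^2\le C\Big(\ell^{\zeta-1}+\nu^2\ell^{\zeta-4}+\frac{\ell^\zeta+\kappa^6}{n\ell^2}\Big).$$

*If $\nu=\kappa=0$ and $n\ge1/\ell_0$, the choice $\ell=1/n$ gives the bound $Cn^{1-\zeta}$.*

*Proof.* If $y$ is Gaussian with mean $d$ and variance $s^2$, then $y^3-3s^2y$ has mean $d^3$ and second moment at most $C(d^6+s^6)$. We use this with $s^2=2\kappa^2|H_{T_j}|^2$. Given the flow, $(X,V)$ and $\xi$, the estimator is then an average of $n$ independent identically distributed terms with mean $I_\ell$. By (10), their second moment is at most $C(\ell^{\zeta-2}+\kappa^6\ell^{-2})$. It remains to add (9). ∎

### 4.2. Optimality among all sampling strategies

A *strategy with $n$ readings* knows $(X,V)$ and may use independent randomness. It chooses $n$ points of $Q$ one after another, each as a measurable function of the information already obtained. It reads $u$ exactly at these points and returns an estimate $\hat I$. The points need not lie on a path, so any adaptive array of sensors is included.

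For a lower bound we need a short burst of turbulence whose dissipation depends on position. We write $\mathbb T^3=\mathbb R^3/\mathbb Z^3$ and use two known results. The first is that there is a nonzero weak Euler solution of class $C^{1/6}$ with compact support in $\mathbb R\times\mathbb R^3$ [11].

The second is the Main Lemma of [10]. It concerns solutions of

$$\partial_tv+\operatorname{div}(v\otimes v)+\nabla p=\operatorname{div}\mathcal R,\qquad\operatorname{div}v=0$$

on $\mathbb R\times\mathbb T^3$, with $\mathcal R$ symmetric and $v,\mathcal R\in C_tC^3_x$. Such a solution has *levels* $(\Xi,e,d)$, with $\Xi\ge3$ and $e\ge d>0$, if

$$\|\nabla^jv\|_\infty\le\Xi^je^{1/2}\quad(1\le j\le3),\qquad\|\nabla^j\mathcal R\|_\infty\le\Xi^jd\quad(0\le j\le3).$$

Put $\lambda=\log(\Xi\sqrt{e/d})$. For each $\eta>0$ there is $C_\eta\ge1$ with the following property. If $N\ge\max(\Xi^\eta,\sqrt{e/d})$, there is a new solution $v'$ with levels

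$$(\Xi',e',d')=\big(C_\eta N\Xi,\ \lambda d,\ \lambda^{5/2}\sqrt{ed}/N\big)$$

such that $\|v'-v\|_\infty\le C_\eta\sqrt{\lambda d}$ and $\|\nabla(v'-v)\|_\infty\le\Xi'\sqrt{\lambda d}$. The time interval supporting $(v,\mathcal R)$ grows by at most $\Xi^{-1}e^{-1/2}$ on each side.

**Lemma 4.2.** *For $0<\alpha<1/3$ there is a continuous weak Euler solution $U$ on $\mathbb R\times\mathbb T^3$, bounded in $C_x^\alpha$ and compactly supported in time, whose dissipation $D$ satisfies $\nabla_xD\ne0$.*

*Proof.* We rescale the solution of [11] so that its spatial support lies in a cube of side $1/2$, and we periodize it. Call the result $U_0$. Its dissipation $D_0$ is nonzero, since its energy is not constant. Moreover $D_0$ vanishes at all times on a fixed open subset of $\mathbb T^3$. Thus $\nabla_xD_0\ne0$.

Uniform convergence of solutions implies convergence of their zero-mean pressures in $L^2_{\rm loc}$, hence of their dissipations in $\mathcal D'$. It therefore suffices to approximate $U_0$ uniformly by solutions with the required regularity and support. We do so with the iteration of [10].

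Spatial mollification of $U_0$ at a small scale $s$ gives levels $\Xi_0=1/s$ and $e_0=d_0=Cs^{1/3}$, with $\Xi_0\le d_0^{-4}$. Fix $1<q<1/(3\alpha)$ and $\eta=(q-1)/4$. At step $k$ we choose

$$N_k=\lambda_k^{5/2}\sqrt{e_kd_k}\;d_k^{-q},\qquad\text{so that }d_{k+1}=d_k^{\,q}.$$

Suppose that $\Xi_j\le d_j^{-4}$ and $e_j\le1$ for $j\le k$. This choice is allowed, because $N_k\ge\sqrt{e_k/d_k}\;d_k^{1-q}$ and $d_k^{1-q}\ge\Xi_k^\eta$. We also have $\lambda_j\le5\log(1/d_j)$ for $j\le k$, and so $e_k\le5\log(1/d_k)\,d_k^{1/q}$. Since $q-\frac12-\frac1{2q}<\frac32(q-1)$, we get

$$C_\eta N_k\le d_k^{-3(q-1)/2}=(d_k/d_{k+1})^{3/2}$$

provided $d_0$ is small, independently of $k$. Hence $\Xi_{k+1}d_{k+1}^{3/2}\le\Xi_kd_k^{3/2}$ and $e_{k+1}\le1$, which closes the induction.

The $k$-th correction has $C_x^\alpha$ norm at most

$$C\,\Xi_{k+1}^\alpha\sqrt{\lambda_kd_k}\le C(s)\,\lambda_k^{1/2}d_k^{(1-3\alpha q)/2},$$

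which is summable. The quantity $\Xi_ke_k^{1/2}$ at least doubles at each step, so the time supports stay bounded. The stresses tend to zero, so the limit solves the Euler equations. Its uniform distance to $U_0$ is at most $Cs^{1/6}+C\sum_k\sqrt{\lambda_kd_k}$, which tends to $0$ with $s$. ∎

**Theorem 4.3.** *Let $1\le\zeta<4/3$. There are $M,c>0$ such that, for every $n\ge1$, some continuous random flow of $\mathcal C(\zeta,M)$ with $\nu=0$ and $f=0$ satisfies*

$$\mathbb E|\hat I-I|^2\ge c\,n^{1-\zeta}$$

*for every strategy with $n$ readings. This flow is bounded in $C_x^\alpha$ for some $\alpha>1/4$, so that $I$ is defined even when $\zeta=1$.*

*Proof.* It suffices to treat large $n$. Take $U$ and $D$ from Lemma 4.2, with $\zeta/4<\alpha<1/3$ and time support in $(0,t_*)$. By section 2, the function

$$J(y,v)=\int D(s,y+vs)\,ds$$

is defined in $L^2(\mathbb T^3\times B')$. Its Fourier coefficients in $y$ are $\hat D(-k\cdot v,k)$, and $\hat D(\cdot,k)$ is entire. The coefficient $k=0$ is $\langle D,1\rangle=0$, so $J(\cdot,v)$ has mean zero. Since $\nabla_xD\ne0$, some coefficient with $k\neq0$ is nonzero for almost every $v$. Thus $J\ne0$.

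Choose an interval on which $|\chi|\ge c_0>0$. Divide it into $2n$ disjoint slots $(t_j,t_j+rt_*)$, so that $r=c_1/n$. Let the index $j$ be uniform and let $\Gamma$ be uniform on $\mathbb T^3$, independently. With probability $r^{\zeta-1}$ we take the burst

$$u(t,x)=U\Big(\frac{t-t_j}r,\ \frac xr+\Gamma\Big),$$

and otherwise we take $u=0$. The first two bounds in (2) hold uniformly in $n$. So does the third, because

$$\mathbb E\int|u(t,x+h)-u(t,x)|^4\le Cr^{\zeta-1}\,r\,\min(1,|h|/r)^{4\alpha}\le C|h|^\zeta .$$

We now condition on the occurrence of the burst. The point $\Gamma'=\Gamma+(X+Vt_j)/r$ is uniform on $\mathbb T^3$ and independent of $(X,V,j)$. A change of variables gives

$$I=\int\chi(t_j+rs)\,D(s,\Gamma'+Vs)\,ds=\chi(t_j)\,J(\Gamma',V)+O(r)\quad\text{in }L^2 .$$

The remainder is bounded by Lemma 2.3, applied to the window $\chi(t_j+rs)-\chi(t_j)$ multiplied by a fixed cutoff in $s$.

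Run the strategy on the zero flow. It reads at $n$ points and returns a value $\hat I^0$, all independent of $(j,\Gamma)$. Let $E$ be the event that none of these readings falls in slot $j$. Then $\mathbb P(E\,|\,V)\ge1/2$. On $E$ the strategy also reads only zeros in the true flow, so $\hat I=\hat I^0$. Integrating first in $\Gamma'$ and using that $J(\cdot,V)$ has mean zero, we get

$$\mathbb E\Big[\mathbf 1_E\big(\hat I^0-\chi(t_j)J(\Gamma',V)\big)^2\Big]\ge\frac{c_0^2}2\,\mathbb E\int_{\mathbb T^3}J(y,V)^2dy>0 .$$

For large $n$, the mean square error given the burst is therefore bounded below by a positive constant. Multiplying by $r^{\zeta-1}$ proves the theorem. ∎

For $1<\zeta<4/3$ and $M$ large enough, Theorems 4.1 and 4.3 show that the minimax mean square error over the continuous Euler flows of $\mathcal C(\zeta,M)$ has the exact order $n^{1-\zeta}$. One vibrating sensor attains it. For $\zeta=1$ the worst-case error does not tend to zero.

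### 4.3. A rigid sensor does not determine the dissipation

We finally fix the carrier velocity $V=v$ and remove the vibration. The *rigid record* consists of $X$ and of all the values $u(t,X+vt)$ with $(t,X+vt)\in Q$, without noise. After a Galilean change of frame, it is the record of an anemometer on a mast.

We use the theorem of Giri and Radu [7]: for every $\alpha<1/3$, the two-dimensional Euler equations have a nonzero weak solution in $C^\alpha(\mathbb R\times\mathbb T^2)$ with compact support in time.

**Theorem 4.4.** *Let $1<\zeta<4/3$. For almost every $v\in B'$ there are $M>0$ and two continuous random flows $u^1,u^2$ of $\mathcal C(\zeta,M)$, with $\nu=0$ and $f=0$, such that, when $V=v$:*

1. *their rigid records have the same law;*
2. *$\mathbb P(I\ne0)>0$ for $u^1$, while $\varepsilon=0$ for $u^2$;*
3. *for both flows, the vibrating sensor gives $I_\ell\to I$ in $L^2$ along $\ell=2^{-k}$.*

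*In particular, no sequence of estimators based on the rigid record converges in probability to $I$ for both flows.*

*Proof.* Let $U$ be the solution of [7] with $\alpha=\zeta/4$. We view it as a flow on $\mathbb T^3$ which does not depend on $x_3$ and has $U_3=0$. For a large $P$, let $T$ be uniform on $(-P/2,P/2)$ and let $\Gamma$ be uniform on $\mathbb T^3$, independently. Let $F_y$ be the $P$-periodic function which equals $U(s,y+sv)$ for $|s|\le P/2$. We may assume $v_3\ne0$. Put

$$u^1(t,x)=U(t+T,x+\Gamma),\qquad u^2(t,x)=F_\Gamma(x_3/v_3+T).$$

Both fields are bounded in $C^\alpha$. The second is horizontal and depends only on $x_3$. It is therefore a steady Euler solution with zero pressure and zero dissipation.

*Proof of 1.* Since $Q$ is bounded and $U$ has compact time support, for large $P$ the two records are

$$F_{\Gamma+X-Tv}(t+T)\qquad\text{and}\qquad F_\Gamma(t+T+X_3/v_3).$$

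Given $X$, both $(\Gamma+X-Tv,\ T)$ and $(\Gamma,\ T+X_3/v_3)$ are uniform on $\mathbb T^3\times\mathbb R/P\mathbb Z$. The laws are thus equal.

*Proof of 2.* Let $\mathcal E(t)=\frac12\int_{\mathbb T^3}|U(t,x)|^2dx$. For $u^1$, averaging in $\Gamma$ gives, for almost every $v$,

$$\mathbb E(I\,|\,T)=\int\chi'(t)\,\mathcal E(t+T)\,dt .$$

Both $\chi'$ and $\mathcal E$ are nonzero and compactly supported, so their Fourier transforms are nonzero entire functions. This continuous function of $T$ is therefore not identically zero. For large $P$ its support lies in $(-P/2,P/2)$.

*Proof of 3.* The flow $u^1$ does not depend on $v$. We sum (9) over $\ell=2^{-k}$ and use Fubini's theorem, which gives the convergence for almost every $v$.

For $u^2$, the bound (11) holds at fixed $v$, so only the conditional mean remains. The function $S_{\Lambda_v}$ depends only on $x_3$, and $v_3\ne0$. Its integral against $\chi$ along a flight is thus its pairing with a smooth test function on $\mathbb R^4$. As $X$ varies in $B$, these test functions can be taken in a bounded subset of $C_c^\infty(\mathbb R^4)$. Proposition 3.3, applied on a large enough domain, shows that the pairing tends to $0$ in $L^2$.

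Finally, an estimator consistent for $u^2$ tends to $0$ in probability. By 1 it does so for $u^1$ as well, and by 2 it is not consistent for $u^1$. ∎

## 5. OUTCOMES AND OPEN QUESTIONS

For bounded flows satisfying (2) with $\zeta>1$, the dissipation along a flight can be read from one Acquisition Process, as was sought in [1], and no model of turbulence is required. The two-time identity (7) replaces Taylor's hypothesis. The isotropy of the vibration replaces that of the flow. The finite dependence range of the vibration, together with the smoothing along a generic line, replaces ergodicity.

Several questions remain. Our sensor is passive and its path is independent of the flow, which excludes a drifting balloon. The accuracy holds in mean square over starting points and carrier velocities, and we claim nothing for an individual prescribed flight. We have not determined the optimal rate in the presence of noise. Lastly, Theorems 4.3 and 4.4 use solutions whose energy rises and then falls. It would be interesting to know whether they remain true under the local energy inequality $\varepsilon\ge0$.
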